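# RIGIDITY OF SENSITIVITY FORMULAS FOR SECOND-ORDER COMPOSED CONTINGENT DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study formulas that obtain each value of the second-order composed contingent derivative of a perturbation map by applying a fixed operation to the corresponding value for the feasible set map. The operation and the way of selecting solutions are arbitrary, but the formula must hold for all closed convex perturbations of a given feasible set. The spaces are Banach spaces, the ordering cone has nonempty interior, and the parameter space has dimension at least two. We prove that every such formula intersects a fixed closed subspace either with the derivative of the feasible set map or with its weakly minimal set. When the cone also has a compact base, a selection of efficient points with such a formula exists if and only if the base point is normally Benson proper. For the corresponding first-order formula, Benson properness alone is necessary and sufficient.

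**Key words:** *second-order composed contingent derivatives, sensitivity analysis, Benson proper efficiency, normal minimality, rigidity*

**Mathematics Subject Classification:** *49J53, 90C29, 90C31*

## 1 Introduction

In parametric vector optimization, a feasible set map $F$ gives rise to a perturbation map $G$, whose values are the optimal points of the sets $F(x)$. Sensitivity analysis seeks the derivative of $G$ in terms of the derivative of $F$. Tanino [16, 17] began this study with contingent derivatives, and for convex problems he obtained an equality at normally minimal points. Shi [15] and Kuk, Tanino and Tanaka [9] developed the convex theory further, the latter also for weak and proper minimality.

Later work has varied both the derivative and the solution concept. There are results for proper perturbation maps [18], for Henig efficiency [19], for strict efficiency [13], for weak efficiency [1] and for Borwein efficiency [14]. Recently, Bao and Cao [3] obtained second-order formulas under uniform Henig efficiency. Each of these papers fixes a solution concept and gives sufficient conditions for a formula.

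Liang, Wan and He [10] treated Benson proper efficiency with the second-order composed contingent derivative $D''$ of [8, 20]. For a cone with a compact base, their Theorems 3.10 and 3.13 give conditions for the two inclusions in

$$D''G(\hat x,\hat y,\hat u,\hat v)(x)=\operatorname{PrMin}D''F(\hat x,\hat y,\hat u,\hat v)(x). \tag{1.1}$$

The inclusion "$\subset$" is proved for convex problems at a *normally* Benson proper point $\hat y$. This assumption is restrictive. With two or more objectives it fails even at an ideal point, which minimizes all objectives at once. The authors of [10] propose looking for weaker conditions.

We determine how far (1.1) can be improved, even if both of its sides may be changed. On the left, $G(x)$ may be any subset of $F(x)$. On the right, $\operatorname{PrMin}$ may be replaced by any operation $\Psi$ on sets. We assume no continuity, monotonicity or invariance. We ask only that the formula hold, in the directions tangent to the graph of $G$, for all closed convex perturbations of the given feasible set, with at least two parameters.

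Theorem 3.7 shows that there are just two families of such formulas:

$$\Psi(B)=L\cap B\qquad\text{and}\qquad\Psi(B)=L\cap\operatorname{WMin}B,$$

where $L$ is a closed subspace. If all directions $(\hat u,\hat v)$ are admitted, as in [10], then $L$ is the whole space. This holds for every pointed closed convex cone with nonempty interior in a Banach space.

For cones with a compact base, we deduce that normality is necessary and sufficient for *any* selection of efficient points to have such a formula (Theorem 3.9). Hence no other notion of efficiency can remove the assumption. At first order the exact condition is weaker: it is Benson properness itself (Theorem 3.14).

To our knowledge, neither the classification nor these characterizations have appeared before. The sufficiency of normality is essentially contained in [10, 17]. The single-valued rules in the classification are the proportional solutions of Kalai [6], who characterized them by bargaining axioms. Bargaining along a one-parameter family of feasible sets was studied, with other axioms and conclusions, in [12].

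Section 2 collects definitions and three tools. Section 3 contains the results and examples that delimit them. Section 4 concludes.

## 2 Preliminaries

Let $X$ and $Y\ne\{0\}$ be real Banach spaces, and let $C\subset Y$ be a pointed closed convex cone with nonempty interior. Fix $e\in\operatorname{int}C$. The closed unit ball of $Y$ is $\mathbb B$, and $\operatorname{bd}$ denotes the boundary. Upper limits of sets are sequential Painlevé–Kuratowski limits. For a cone $S\subset Y$, put
$$S^+:=\{\lambda\in Y^*:\lambda(y)\ge0\ \ \forall y\in S\}.$$
A functional is *strictly positive* if it is positive on $C\setminus\{0\}$.

An *upper set* is a nonempty closed convex set $B\subset Y$ with $B+C=B$. It is *$C$-bounded* if $B\subset C-re$ for some $r$. A *convex map* is a map $F:X\to2^Y$ with closed convex graph such that $F(x)+C=F(x)$ for all $x$.

**Definition 2.1** ([2, 8, 20]). The contingent cone of $S$ at $z$ is $T(S,z):=\limsup_{t\downarrow0}(S-z)/t$. It is empty when $z\notin\operatorname{cl}S$. The contingent derivative and the second-order composed contingent derivative of $F$ are given by
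$$\operatorname{gph}DF(z)=T(\operatorname{gph}F,z),\qquad \operatorname{gph}D''F(z,w)=T(T(\operatorname{gph}F,z),w).$$

**Definition 2.2** ([4, 10, 17]). Let $B$ be an upper set and $y\in B$, so that $T(B,y)=\operatorname{cl}\operatorname{cone}(B+C-y)$. We write

- $y\in\operatorname{Min}B$ if $B\cap(y-C)=\{y\}$;
- $y\in\operatorname{WMin}B$ if $B\cap(y-\operatorname{int}C)=\emptyset$;
- $y\in\operatorname{PrMin}B$, and call $y$ *Benson proper*, if $T(B,y)\cap(-C)=\{0\}$.

A Benson proper point is *normally Benson proper* if $T(B,y)^+\subset\operatorname{int}C^+\cup\{0\}$.

**Remark 2.3.** We use the following standard facts about an upper set $B$. One has $\operatorname{WMin}B=\operatorname{bd}B$, and every boundary point minimizes on $B$ some $\lambda\in C^+$ with $\lambda(e)=1$. A minimizer of a strictly positive functional is Benson proper.

If $C$ has a compact base, then $Y$ is finite-dimensional, because $\operatorname{int}C\neq\emptyset$. In that case $\operatorname{int}C^+$ is the set of strictly positive functionals. Every Benson proper point $y$ then minimizes one of them, as is seen by separating $T(B,y)$ from the negative of the base.

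The *gauge* of a convex map $F$ is the scalarizing function of [5],
$$g(x,y):=\inf\{s\in\mathbb R:y+se\in F(x)\}.$$
The gauge of an upper set is defined in the same way.

**Lemma 2.4.** *Let $F$ be a convex map, $\bar x\in\operatorname{int}\operatorname{dom}F$, $\bar y\in\operatorname{bd}F(\bar x)$ and $z=(\bar x,\bar y)$.*

(a) *On $\operatorname{int}\operatorname{dom}F\times Y$, the gauge $g$ is finite, convex and locally Lipschitz. There, $y\in F(x)$ iff $g(x,y)\le0$, and $y\in\operatorname{bd}F(x)$ iff $g(x,y)=0$.*

(b) *$DF(z)$ is a convex map with domain $X$. Its gauge is the directional derivative $g'(z;\cdot)$, and $DF(z)(0)=T(F(\bar x),\bar y)$.*

(c) *If $F_1$ and $F_2$ both satisfy these assumptions at $z$, then $D(F_1\cap F_2)(z)=DF_1(z)\cap DF_2(z)$.*

*Proof.* The epigraph of $g$ is closed and convex, and $g(z)=0$. So $g$ is a proper lower semicontinuous convex function, with domain $\operatorname{dom}F\times Y$. Such a function is locally Lipschitz in the interior of its domain. The identity $g(x,y+se)=g(x,y)-s$ gives the rest of (a).

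By the Lipschitz property,
$$g(z+t_nw_n)/t_n\to g'(z;w)\quad\text{whenever }t_n\downarrow0,\ w_n\to w. \tag{2.1}$$
Hence $g'(z;w)\le0$ on $T(\operatorname{gph}F,z)$. Conversely, if $g'(z;w)\le0$ and $\delta>0$, then $g'(z;w+\delta(0,e))<0$. So $w+\delta(0,e)$ is tangent, and therefore so is $w$. The same argument applies to the set $F(\bar x)$. Since $g'(z;w+s(0,e))=g'(z;w)-s$, this proves (b).

Part (c) follows from (b), because the gauge of an intersection is the maximum of the gauges. □

**Lemma 2.5.** *Under the assumptions of Lemma 2.4, let $L$ be a closed subspace that meets $\operatorname{int}T(F(\bar x),\bar y)$. Put $G_1(x)=(\bar y+L)\cap F(x)$ and $G_0(x)=(\bar y+L)\cap\operatorname{bd}F(x)$. Then, for all $u\in X$,*
$$DG_1(z)(u)=L\cap DF(z)(u),\qquad DG_0(z)(u)=L\cap\operatorname{bd}DF(z)(u).$$

*Proof.* The inclusions "$\subset$" follow from (2.1). Take $a\in L\cap\operatorname{int}T(F(\bar x),\bar y)$, so that $g'(z;(0,a))<0$. Let $w=(u,v)$ with $v\in L$ and $g'(z;w)\le0$. For $\delta>0$ put $w^\pm=w\pm\delta(0,a)$.

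By sublinearity $g'(z;w^+)<0$, so $z+tw^+\in\operatorname{gph}G_1$ for small $t>0$. If $g'(z;w)=0$, then also $g'(z;w^-)>0$. For small $t$, the function $g$ then vanishes somewhere between $z+tw^+$ and $z+tw^-$, at a point of $\operatorname{gph}G_0$. Letting $\delta\downarrow0$ gives the reverse inclusions. □

The next lemma is the Nagumo–Martin invariance theorem [11] for a constant vector field. We include a proof of the form needed here.

**Lemma 2.6.** *Let $\Gamma$ be a closed subset of a Banach space, $z_0\in\Gamma$, and $U$ an open set containing $z_0+td$ for $0\le t<1$. If $d\in T(\Gamma,z)$ for all $z\in\Gamma\cap U$, then $z_0+d\in\Gamma$.*

*Proof.* Fix $\theta\in(0,1)$. Let $\varepsilon>0$ be so small that all points within distance $\varepsilon$ of $[z_0,z_0+\theta d]$ lie in $U$. Order $[0,\theta]\times\Gamma$ by
$$(t,z)\preceq(t',z')\iff\|z'-z-(t'-t)d\|\le\varepsilon(t'-t).$$
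Every nonempty chain is a Cauchy net, and its limit is an upper bound. So there is a maximal element $(t,z)\succeq(0,z_0)$.

Since $z\in U$, we have $d\in T(\Gamma,z)$, and maximality forces $t=\theta$. Thus $\operatorname{dist}(z_0+\theta d,\Gamma)\le\varepsilon$. Let $\varepsilon\downarrow0$ and then $\theta\uparrow1$. □

## 3 Second-order Composed Sensitivity Formulas for Arbitrary Perturbation Maps

Except in Example 3.16, we assume $\dim X\ge2$. We write $X=\mathbb R^2\times X_0$ and denote the first two coordinates of $x$ by $x_1,x_2$. Fix an upper set $A$ and a point $\hat y\in\operatorname{bd}A$, and put
$$R:=T(A,\hat y).$$
This is a closed convex cone with $C\subset R\ne Y$.

**Definition 3.1.** A *perturbation* of $A$ is a convex map $F:X\to2^Y$ with $F(0)=A$ and $0\in\operatorname{int}\operatorname{dom}F$.

A *selection* at $(A,\hat y)$ assigns to every perturbation $F$ a map $G:X\to2^Y$ such that $\hat y\in G(0)$ and $G(x)\subset F(x)$ for all $x$. The selection is *efficient* if $G(x)\subset\operatorname{Min}F(x)$ for all $F$ and $x$.

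The usual selections are $G=M\circ F$, where $M$ is a *solution concept*, that is, a rule assigning to every upper set $B$ a subset $M(B)\subset B$. All rules assign $\emptyset$ to $\emptyset$. Derivatives are taken at $(0,\hat y)$ unless stated otherwise, and we omit this point from the notation.

**Definition 3.2.** Let $\Psi$ be an *operation*, that is, a rule assigning a subset of $Y$ to every upper set. A selection satisfies the *first-order formula* with $\Psi$ if, for every perturbation $F$,
$$DG(u)=\Psi(DF(u))\qquad\forall u\in X. \tag{3.1}$$
It satisfies the *second-order formula* with $\Psi$ if, for every perturbation $F$,
$$D''G(\hat u,\hat v)(x)=\Psi\big(D''F(\hat u,\hat v)(x)\big)\qquad\forall(\hat u,\hat v)\in\operatorname{gph}DG,\ \ \forall x\in X. \tag{3.2}$$

The operation may depend on $(A,\hat y)$. Taking $(\hat u,\hat v)=(0,0)$ shows that (3.2) implies (3.1). Translating $A$, $F$ and $G$ does not change the derivatives, so in the proofs we take $\hat y=0$.

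Let $\mathcal B$ be the family of upper sets $B$ such that $B+R=B$ and $B\subset R-re$ for some $r$. For every perturbation, $\operatorname{gph}DF$ is a convex cone, $DF(0)=R$, and $DF(-u)$ contains a multiple of $e$. Hence
$$DF(u)\in\mathcal B\qquad\forall u\in X. \tag{3.3}$$

The set $\Lambda:=\{\lambda\in R^+:\lambda(e)=1\}$ is nonempty and bounded. Put $\sigma_B(\lambda):=\inf_{y\in B}\lambda(y)$. For $B\in\mathcal B$ this function is bounded on $\Lambda$, and separation gives
$$B=\{y:\lambda(y)\ge\sigma_B(\lambda)\ \ \forall\lambda\in\Lambda\}.$$

An *arc* is a map $H:[0,1]\to\mathcal B$ for which the functions $t\mapsto\sigma_{H(t)}(\lambda)$, $\lambda\in\Lambda$, are convex and have a common Lipschitz constant. For $t<1$ and $y\in H(t)$, put
$$H'(t,y):=\limsup_{h\downarrow0}\frac{H(t+h)-y}{h}.$$

In Lemmas 3.3–3.6 we assume that some selection satisfies (3.2) with $\Psi$. The first lemma turns this assumption at one point into conditions on $\Psi$ along every arc.

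**Lemma 3.3.** *The following hold.*

(a) *$0\in\Psi(R)$. For $B\in\mathcal B$ and $s>0$, one has $\Psi(B)\subset B$ and $\Psi(sB)=s\Psi(B)$.*

(b) *For every arc $H$, the set $\Gamma_H:=\{(t,y)\in[0,1]\times Y:y\in\Psi(H(t))\}$ is closed.*

(c) *If $(t,y)\in\Gamma_H$ and $t<1$, then*
$$\limsup_{h\downarrow0}\frac{\Psi(H(t+h))-y}{h}=\Psi(H'(t,y)).$$

*Proof.* Let $H$ be an arc. Choose $r>0$ such that $r/2$ bounds the common Lipschitz constant and all values $|\sigma_{H(t)}(\lambda)|$. Let $P$ be the set of triples $(\lambda,\alpha,\beta)\in\Lambda\times[-r,r]^2$ with
$$\alpha+\beta t\le\sigma_{H(t)}(\lambda)\qquad\forall t\in[0,1].$$
For each $\lambda\in\Lambda$, the set $P$ contains $(\lambda,-r,0)$. By convexity, it also contains a triple $(\lambda,\alpha,\beta)$ with equality at any prescribed $t$. Define
$$K(x):=\{y:\lambda(y)\ge\alpha x_1+\beta x_2\ \ \forall(\lambda,\alpha,\beta)\in P\}.$$
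Then $K$ is a convex map whose graph is a cone, and $r(|x_1|+|x_2|)e\in K(x)$. It does not depend on the $X_0$-component, which we suppress. Moreover,
$$K(0)=R,\qquad K(1,t)=H(t)\ \ (0\le t\le1),\qquad K(x)\subset R-rx_1e.$$

Therefore $F(x):=K(x)\cap(A-rx_1e)$ is a perturbation of $A$. By Lemma 2.4(c),
$$DF(u)=K(u)\cap(R-ru_1e)=K(u).$$
By (3.1), $\operatorname{gph}(\Psi\circ K)=\operatorname{gph}DG$. This is a closed cone that contains the origin and lies in $\operatorname{gph}K$. This proves (b), and the constant arc $H\equiv B$ gives (a).

For (c), let $S\subset\mathbb R\times Z$ be any cone, where $Z$ is a normed space, and let $S_1=\{z:(1,z)\in S\}$. For $z\in S_1$,
$$(0,d)\in T(S,(1,z))\iff d\in T(S_1,z).$$
Indeed, suppose $(1+h_ns_n,z+h_nd_n)\in S$ with $h_n\downarrow0$, $s_n\to0$ and $d_n\to d$. Division by $1+h_ns_n$ gives points $z+h_n(d+o(1))$ of $S_1$. The converse is clear.

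Apply this to the cones $\operatorname{gph}K$ and $\operatorname{gph}(\Psi\circ K)$. Formula (3.2) with $\hat u=(1,t)$, $\hat v=y$ and $x=(0,1)$ then becomes (c). □

For constant arcs, Lemma 3.3 shows that $\Psi(B)$ is closed and that
$$0\in T(\Psi(B),y)=\Psi(T(B,y))\qquad\forall B\in\mathcal B,\ \ \forall y\in\Psi(B). \tag{3.4}$$

**Lemma 3.4.** *The set $L:=\{y\in Y:y\in\Psi(y+R)\}$ is a linear subspace, and $\Psi(B+y)=\Psi(B)+y$ for all $B\in\mathcal B$ and $y\in L$.*

*Proof.* Let $y\in L$ and $B\in\mathcal B$. The arc $H(t)=y+tB+R$ satisfies $y\in\Psi(H(0))$ and $H'(0,y)=B$. By Lemma 3.3(c) and (a),
$$\Psi(B)=\limsup_{h\downarrow0}\frac{\Psi(y+hB)-y}{h}=\limsup_{r\to+\infty}\big(\Psi(B+ry)-ry\big).$$
Apply this to $B+sy$ and substitute $r'=r+s$. We obtain
$$\Psi(B+sy)=\Psi(B)+sy\qquad\forall B\in\mathcal B,\ \ \forall s\in\mathbb R.$$
Conversely, a vector $y$ with this property lies in $L$, because $0\in\Psi(R)$. The vectors with this property form a subspace. □

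**Lemma 3.5.** *If $B,B'\in\mathcal B$ and $B\cap U=B'\cap U$ for an open set $U$, then $\Psi(B)\cap U=\Psi(B')\cap U$. Moreover, $\Psi(B)\subset L$ for every $B\in\mathcal B$.*

*Proof.* We may assume $B\cap U\ne\emptyset$. By comparing both sets with $B\cap B'$, we may also assume that one contains the other. The arc
$$H(t)=\operatorname{cl}((1-t)B+tB')$$
then lies between them, so $H(t)\cap U$ does not depend on $t$.

Let $(t,y)\in\Gamma_H$ with $t<1$ and $y\in U$. Then $H'(t,y)=T(H(t),y)$. Lemma 3.3(c) and (3.4) give $(1,0)\in T(\Gamma_H,(t,y))$. Lemma 2.6, with the open set $(-\infty,1)\times U$, yields $\Psi(B)\cap U\subset\Psi(B')$. Exchanging $B$ and $B'$ proves the first assertion.

Now let $y\in\Psi(B)$ and put
$$H(t)=\operatorname{cl}\big((B\cap(y+t\mathbb B))+R\big).$$
The function $t\mapsto\sigma_{H(t)}(\lambda)$ is convex and nonincreasing. It equals $\lambda(y)$ at $0$ and is at least $\lambda(y)-t\|\lambda\|$. Hence $H$ is an arc.

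For $t>0$, the sets $H(t)$ and $B$ coincide near $y$, so $y\in\Psi(H(t))$. Lemma 3.3(b) gives $y\in\Psi(H(0))=\Psi(y+R)$. □

**Lemma 3.6.** *The following hold.*

(a) *Let $B,E\in\mathcal B$, $E\subset R$ and $y\in\Psi(B)$. Then $H(t)=\operatorname{cl}(B+t^2E)$ is an arc, and there are $t_k\downarrow0$ and $y_k\in\Psi(H(t_k))$ with $y_k\to y$.*

(b) *$L\cap\operatorname{int}R\ne\emptyset$, and $\Psi(B)\ne\emptyset$ for every $B\in\mathcal B$.*

*Proof.* We have $\sigma_{H(t)}=\sigma_B+t^2\sigma_E$ with $\sigma_E\ge0$, so $H$ is an arc. For $q\in E$ one has $B+t^2q\subset H(t)\subset B$. Hence $H'(0,y)=T(B,y)$, and (a) follows from Lemma 3.3(c) and (3.4).

Take $B=R$ and $y=0$ in (a). Then $\Psi(t^2E)\neq\emptyset$ for some $t>0$. So $\Psi(E)\ne\emptyset$ whenever $E\in\mathcal B$ and $E\subset R$. For $E=R+e$, Lemma 3.5 gives a point $a\in L\cap\operatorname{int}R$. Any $B\in\mathcal B$ satisfies $B+ra\subset R$ for large $r$, and then $\Psi(B)=\Psi(B+ra)-ra\ne\emptyset$. □

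**Theorem 3.7.** *Suppose that a selection at $(A,\hat y)$ satisfies the second-order formula with $\Psi$. Then there is a closed subspace $L\subset Y$ meeting $\operatorname{int}R$ such that one of the following holds:*

(I) *$\Psi(B)=L\cap B$ for all $B\in\mathcal B$;*

(II) *$\Psi(B)=L\cap\operatorname{WMin}B$ for all $B\in\mathcal B$.*

*The same expression gives $\Psi$ on every set to which it is applied in (3.2). If (3.2) holds for all $(\hat u,\hat v)\in X\times Y$, then $L=Y$.*

*Conversely, let $L$ be any closed subspace meeting $\operatorname{int}R$. Then the selections $G(x)=(\hat y+L)\cap F(x)$ and $G(x)=(\hat y+L)\cap\operatorname{WMin}F(x)$ satisfy (3.2) with $B\mapsto L\cap B$ and $B\mapsto L\cap\operatorname{WMin}B$, respectively.*

*Proof.* Let $L$ be as in Lemma 3.4, and fix $a\in L\cap\operatorname{int}R$. For $B\in\mathcal B$ put
$$\gamma_B(p)=\inf\{s:p+sa\in B\},\qquad\pi_B(p)=p+\gamma_B(p)a.$$
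The function $\gamma_B$ is finite and Lipschitz, and $\pi_B(p)$ is the only boundary point of $B$ on the line $p+\mathbb Ra$. We already know that $\Psi(B)\subset L\cap B$.

*Case 1: for some $B_0\in\mathcal B$, the set $\Psi(B_0)$ contains a point $y_0\in\operatorname{int}B_0$.*

Let $B\in\mathcal B$ and $y\in L\cap\operatorname{int}B$. Lemma 3.4 gives $y\in\Psi(B_0+y-y_0)$. The sets $B_0+y-y_0$ and $B$ coincide near $y$, so $y\in\Psi(B)$ by Lemma 3.5. Every $y\in L\cap B$ is the limit of the points $y+\varepsilon a\in L\cap\operatorname{int}B$, and $\Psi(B)$ is closed. Thus (I) holds.

*Case 2: $\Psi(B)\subset\operatorname{bd}B$ for all $B\in\mathcal B$.*

Fix $B\in\mathcal B$ and choose $y\in\Psi(B)$ by Lemma 3.6(b). Let $y'\in L\cap\operatorname{bd}B$ with $y'\ne y$. We must show that $y'\in\Psi(B)$.

The vector $v=y'-y$ lies in $L$ and is not parallel to $a$. We smooth $B$ along the plane spanned by $a$ and $v$. Choose $r$ so large that the elliptic disc
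$$Q=\{(r+\alpha)a+\beta v:\alpha^2+\beta^2\le1\}$$
lies in $R$, and put $B_t=B+t^2Q$. This is the arc of Lemma 3.6(a) with $E=Q+R$. For $0<t\le1$, the set
$$Z_t:=\Psi(B_t)+\mathbb Ra=\pi_{B_t}^{-1}(\Psi(B_t))$$
is closed. We claim that
$$Z_t+v\subset Z_t. \tag{3.5}$$

Let $p=b+t^2q\in\Psi(B_t)$, with $b\in B$ and $q\in Q$. The convex cone $S=T(B_t,p)$ contains $T(Q,q)$. Hence it contains a line $\mathbb Rd$ in the span of $a$ and $v$. Since $p$ is a boundary point, $S\ne Y$. Since also $a\in\operatorname{int}S$, we have $-a\notin S$. So we may take $d\in v+\mathbb Ra\subset L$.

Consider the arc $s\mapsto B_t+sd$. Its derivative at $(0,p)$ is $S+d=S$, and $p+sd\in\Psi(B_t+sd)$ by Lemma 3.4. Lemma 3.3(c) and (3.4) give
$$d\in\Psi(S)=T(\Psi(B_t),p).$$
Thus $v$ is tangent to $Z_t$ at each of its points, and Lemma 2.6 proves (3.5).

By Lemma 3.6(a), there are $t_k\downarrow0$ and $y_k\in\Psi(B_{t_k})$ with $y_k\to y$. By (3.5),
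$$\pi_{B_{t_k}}(y_k+v)\in\Psi(B_{t_k}).$$
The inclusions $B+rt^2a\subset B_t\subset B$ imply $\gamma_B\le\gamma_{B_t}\le\gamma_B+rt^2$. Hence these points converge to $\pi_B(y')=y'$. Lemma 3.3(b) gives $y'\in\Psi(B)$, and (II) holds.

In both cases $L=\pi_R^{-1}(\Psi(R))$, so $L$ is closed.

*The remaining assertions.* Let $L$ be a closed subspace meeting $\operatorname{int}R$, and let $\Psi_L$ be either of the two operations in (I) and (II). We observe that
$$DG=\Psi_L\circ DF\quad\text{implies (3.2) with }\Psi_L. \tag{3.6}$$
Indeed, let $(\hat u,\hat v)\in\operatorname{gph}DG$, so that $\hat v+L=L$. If $\hat v\in\operatorname{bd}DF(\hat u)$, apply Lemma 2.5 to $DF$ at $(\hat u,\hat v)$. This is allowed because $R\subset T(DF(\hat u),\hat v)$. Otherwise we are in case (I) and $(\hat u,\hat v)$ is interior to $\operatorname{gph}DF$, so both sides of (3.2) equal $L$.

By (3.1), (3.3) and (3.6), $\Psi$ agrees with $\Psi_L$ on all sets occurring in (3.2). The converse part of the theorem follows from Lemma 2.5 and (3.6).

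Finally, suppose that (3.2) holds for all directions. Given $v\in Y$, take $F(x)=A+x_1v$, $\hat v=v$, and $\hat u$ with $\hat u_1=1$. Then $D''F(\hat u,\hat v)(0)=R$, so $0\in D''G(\hat u,\hat v)(0)$. This forces $(\hat u,\hat v)\in\operatorname{gph}DG$, whence $v\in L$. □

**Corollary 3.8.** *Let $M$ be a solution concept with $0\in M(C)$. Suppose that $G=M\circ F$ satisfies the second-order formula at $(C,0)$ with $\Psi=M$. Then the following hold on the family of $C$-bounded upper sets.*

(a) *If $M$ commutes with translations, then $M$ is the identity or $M=\operatorname{WMin}$.*

(b) *If $M$ is single-valued, then $M(B)=\mathbb Ra\cap\operatorname{bd}B$ for a fixed $a\in\operatorname{int}C$. That is, $M$ is a proportional solution in the sense of* [6].

*Proof.* Here $R=C$, and $\mathcal B$ is the family of $C$-bounded upper sets. In (a), $L=Y$ by the definition of $L$. In (b), case (I) is impossible, and $L\cap\operatorname{bd}B$ is a singleton only if $\dim L=1$. □

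We now turn to efficient selections.

**Theorem 3.9.** *If an efficient selection at $(A,\hat y)$ satisfies the second-order formula with some operation, then every nonzero $\lambda\in R^+$ is strictly positive. If $C$ has a compact base, the following are equivalent:*

(i) *$\hat y$ is a normally Benson proper point of $A$.*

(ii) *Some efficient selection satisfies the second-order formula with some operation.*

(iii) *$\hat y\in\operatorname{PrMin}A$, and $G=\operatorname{PrMin}\circ F$ satisfies (3.2) with $\Psi=\operatorname{PrMin}$, for every perturbation and all $(\hat u,\hat v)\in X\times Y$.*

*Proof.* Suppose that $\lambda(c)=0$ for some $\lambda\in R^+\setminus\{0\}$ and $c\in C\setminus\{0\}$. Consider the perturbation
$$F(x)=(A-x_1e)\cap\{y:\lambda(y)\ge0\}.$$
For $u$ with $u_1=1$, Lemma 2.4(c) gives $DF(u)=(R-e)\cap\{\lambda\ge0\}$. So $0\in L\cap\operatorname{bd}DF(u)$, and in both cases of Theorem 3.7 we obtain $0\in DG(u)$. Hence there are $t_n\downarrow0$, $u_n\to u$ and $v_n\to0$ with
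$$t_nv_n\in\operatorname{Min}F(t_nu_n).$$

Choose $\delta>0$ with $e-\delta c\in\operatorname{int}C$. For large $n$,
$$t_n(v_n-\delta c+u_{n,1}e)\in C\subset A,\qquad\lambda(v_n-\delta c)=\lambda(v_n)\ge0.$$
Thus $t_nv_n-t_n\delta c\in F(t_nu_n)$, which contradicts minimality. This proves the first assertion and, by Remark 2.3, (ii)⇒(i). The implication (iii)⇒(ii) is clear.

For (i)⇒(iii) we use the supporting-functional argument of [10, 17]. Suppose that $(x_n,y_n)\to(0,0)$ and that $y_n\in\operatorname{bd}F(x_n)$ is not Benson proper. Then $y_n$ minimizes on $F(x_n)$ some $\lambda_n\in C^+\setminus\operatorname{int}C^+$ with $\lambda_n(e)=1$. Along a subsequence, $\lambda_n\to\lambda\notin\operatorname{int}C^+$, with $\lambda(e)=1$. Every $p\in A$ is the limit of the points $p+\max\{0,g(x_n,p)\}e\in F(x_n)$. Hence $\lambda\in R^+$, contrary to (i).

So the graphs of $G$ and $\operatorname{bd}F$ coincide near the origin. By Theorem 3.7 with $L=Y$, formula (3.2) holds with the operation $\operatorname{bd}$. For directions outside $\operatorname{gph}DG$ both sides are empty, since the values of $D''F$ are then $\emptyset$ or $Y$.

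Finally, every nonempty value $B$ of $D''F$ satisfies $B+R=B$. Its supporting functionals therefore lie in $R^+$, and (i) gives $\operatorname{bd}B=\operatorname{PrMin}B$. □

**Corollary 3.10.** *Let $\dim Y\ge2$. Let $M$ be a solution concept with $M(C)\ne\emptyset$ and $M(B)\subset\operatorname{Min}B$ for all $C$-bounded upper sets $B$. Then there is no operation with which $G=M\circ F$ satisfies the second-order formula at $(C,0)$.*

*Proof.* We have $M(C)=\{0\}$. The nonempty values of a perturbation of $C$ are $C$-bounded, because $F(x)\subset DF(x)$. So the selection is efficient. The cone $C$ has a nonzero boundary point, and a functional supporting $C$ there is not strictly positive. Apply Theorem 3.9. □

Corollary 3.10 needs no compactness. It covers minimality and every notion of proper minimality that accepts the vertex of $C$.

The following lemma is used in the remaining results.

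**Lemma 3.11.** *Let $\hat y=0$, let $F$ be a perturbation, and let $t_n\downarrow0$ and $u_n\to u$. Put $B_n=F(t_nu_n)/t_n$ and $B=DF(u)$. Then $\limsup B_n\subset B$, every point of $B$ is a limit of points $v_n\in B_n$, and $\sigma_{B_n}(\lambda)\to\sigma_B(\lambda)$ for all $\lambda\in\Lambda$.*

*Proof.* For $v\in B$, take $v_n=v+\max\{0,g(t_nu_n,t_nv)/t_n\}e$ and use (2.1). This also gives $\limsup\sigma_{B_n}(\lambda)\le\sigma_B(\lambda)$. If $\kappa$ is a Lipschitz constant of $g'(0;\cdot)$, then
$$B_n\subset DF(u_n)\subset B-\kappa\|u_n-u\|e.$$
The other assertions follow. □

For Benson's own concept, one inclusion already forces normality. Thus [10, Theorem 3.13] has a converse.

**Corollary 3.12.** *Let $C$ have a compact base, $\hat y\in\operatorname{PrMin}A$ and $G=\operatorname{PrMin}\circ F$. The inclusion*
$$D''G(\hat u,\hat v)(x)\subset\operatorname{PrMin}D''F(\hat u,\hat v)(x)$$
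*holds for all perturbations and all $\hat u,\hat v,x$ if and only if $\hat y$ is normally Benson proper.*

*Proof.* By Theorem 3.9, it suffices to show that the opposite inclusion always holds.

Use the notation of Lemma 3.11, and let $v\in\operatorname{PrMin}B$. Then $v$ minimizes on $B$ a strictly positive $\lambda\in\Lambda$. Choose $\varepsilon>0$ with $\lambda\ge2\varepsilon\|\cdot\|$ on $C$. Let $y_n$ minimize $\lambda(y)+\varepsilon\|y-v\|$ on $B_n$. Then $y_n$ minimizes on $B_n$ a functional $\lambda+\varepsilon\xi_n$ with $\|\xi_n\|\le1$. This functional is strictly positive, so $y_n$ is Benson proper.

If $v_n\in B_n$ and $v_n\to v$, then
$$\varepsilon\|y_n-v\|\le\lambda(v_n)+\varepsilon\|v_n-v\|-\sigma_{B_n}(\lambda)\to0.$$
Hence $\operatorname{PrMin}\circ DF\subset DG$. This argument works at any boundary point of the unperturbed set.

If $\operatorname{PrMin}D''F(\hat u,\hat v)(x)\neq\emptyset$, then $\hat v\in\operatorname{bd}DF(\hat u)$. Applying the same argument to $DF$ at $(\hat u,\hat v)$ gives
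$$\operatorname{PrMin}D''F(\hat u,\hat v)(x)\subset D(\operatorname{PrMin}\circ DF)(\hat u,\hat v)(x)\subset D''G(\hat u,\hat v)(x).\qquad\square$$

**Remark 3.13.** The obstruction is not caused by the zero direction. Let $G=M\circ F$ and $\dim X\ge3$, and assume (3.2) only for $\hat u\ne0$. The perturbations constructed in Lemma 3.3 and Theorem 3.9 depend only on $x_1,x_2$. For them, (3.2) in a direction $(\hat u,0)$ with $\hat u\in X_0\setminus\{0\}$ is exactly (3.1). So the alternative (I)–(II) and the first assertion of Theorem 3.9 remain valid.

Although $D''G$ is computed from $DG$, the first-order formula has a different threshold. The selection below, like the minimization above, uses a norm-augmented linear scalarization of the kind studied in [7].

**Theorem 3.14.** *Let $C$ have a compact base. Some efficient selection at $(A,\hat y)$ satisfies the first-order formula with some operation if and only if $\hat y\in\operatorname{PrMin}A$. In that case $G$ can be chosen single-valued on $\operatorname{dom}F$, with Benson proper values.*

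*Proof.* Equip $Y$ with a Euclidean norm.

*Sufficiency.* Let $0\in\operatorname{PrMin}A$. Choose $\lambda\in\Lambda$ and $\varepsilon>0$ with $\lambda\ge2\varepsilon\|\cdot\|$ on $C$. For an upper set $B$ with $\sigma_B(\lambda)>-\infty$, put $q_B=\sigma_B(\lambda)e$. Let $\Psi(B)$ be the set of minimizers on $B$ of
$$\varphi_B(y)=\lambda(y-q_B)+\varepsilon\|y-q_B\|.$$
For other upper sets let $\Psi(B)=\emptyset$.

On $B$ we have $\varphi_B(y)\ge\varepsilon\|y-q_B\|$, so a minimizer exists. Two distinct minimizers would lie on one ray from $q_B$, by strict convexity of the norm. This is impossible, since $\varphi_B$ is positively homogeneous about $q_B$ and positive at the farther point. As in Corollary 3.12, the minimizer is Benson proper. Also $\Psi(A)=\{0\}$, and $\Psi(sB)=s\Psi(B)$ for $s>0$.

Put $G=\Psi\circ F$. It is single-valued on $\operatorname{dom}F$, because $F(x)\subset DF(x)\in\mathcal B$. In the notation of Lemma 3.11, $q_{B_n}\to q_B$, so $\varphi_{B_n}\to\varphi_B$ uniformly. By that lemma and the lower bound on $\varphi_{B_n}$, the points $\Psi(B_n)$ are bounded, and each of their cluster points minimizes $\varphi_B$ on $B$. Therefore
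$$G(t_nu_n)/t_n=\Psi(B_n)\to\Psi(DF(u)),$$
which proves (3.1).

*Necessity.* Suppose that $-c\in R$ for some $c\in C\setminus\{0\}$. Let $g_A$ and $g_R=g_A'(0;\cdot)$ be the gauges of $A$ and $R$. Put
$$\omega(s)=\max_{\|y\|\le1}\Big(\frac{g_A(sy)}{s}-g_R(y)\Big)\quad(s>0),\qquad\psi(t)=\int_0^{2|t|}\omega(s)\,ds.$$
The function $\omega$ is nonnegative and nondecreasing, and it tends to $0$ as $s\downarrow0$ by Dini's theorem. So $\psi$ is convex, $\psi(t)=o(t)$, and $\psi(t)\ge t\omega(t)$ for $t>0$. Hence
$$F(x)=A\cap(R+\psi(x_1)e)$$
is a perturbation with $DF(u)=R$ for every $u$.

For $\|y\|<x_1$ we have $g_A(y)\le g_R(y)+\psi(x_1)$. Within this open ball, $F(x)$ thus coincides with $R+\psi(x_1)e$. Since $-c\in R$, the ball contains no minimal point of $F(x)$. So every efficient selection has $0\notin DG(u)$ when $u_1=1$. But (3.1) would give $DG(u)=\Psi(R)=DG(0)\ni0$. □

The selection in Theorem 3.14 depends on the base point. With two objectives, one solution concept can serve at all of its points. So Corollary 3.10 has no first-order analogue, even in global form.

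**Example 3.15.** Let $Y=\mathbb R^2$, $C=\mathbb R^2_+$, $e=(1,1)$ and $V=\{q:0<q_1<2q_2<4q_1\}$. For a $C$-bounded upper set $B$, put $i(B)=(\inf_By_1,\inf_By_2)$ and
$$M(B)=\operatorname{bd}B\cap\big(i(B)+(V\cup\{0\})\big),\qquad\Psi(B)=\operatorname{bd}B\cap\big(i(B)+\operatorname{cl}V\big).$$
For other upper sets put $M(B)=\emptyset$ and $\Psi(B)=\operatorname{bd}B$.

For $C$-bounded $B$, the set $M(B)$ is nonempty. Each of its points either equals $i(B)$ or minimizes neither coordinate, and so it is Benson proper.

Let $A$ be $C$-bounded and $\hat y\in M(A)$. By convexity, the nonempty values of a perturbation $F$ are $C$-bounded. The components of $i\circ F$ are convex and bounded above near $0$, hence continuous there. We check (3.1) for $G=M\circ F$.

If $\hat y\ne i(A)$, then the graphs of $G$ and $\operatorname{bd}F$ coincide near $(0,\hat y)$. Moreover $R\ne C$, so $DF(u)$ is not $C$-bounded. Lemma 2.5 gives (3.1).

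If $\hat y=i(A)$, translate so that $A=C$. Lemma 3.11 gives $i(B_n)\to i(B)$, and together with (2.1) this yields $DG(u)\subset\Psi(B)$. For $q\in V$, the boundary point of $B_n$ on the ray $i(B_n)+\mathbb R_+q$ converges to the corresponding boundary point of $B$. These limits are dense in $\Psi(B)$, so equality holds.

The last example shows that Theorem 3.9 needs two parameters.

**Example 3.16.** Let $X=\mathbb R$, let $C$ have a compact base, and let $\hat y=0$ be Benson proper, normal or not. Let $\widetilde G$ be the selection from Theorem 3.14. Put $G(x)=\widetilde G(x)$ if $DF(x)=R$, and $G(x)=\emptyset$ otherwise. Then
$$\operatorname{gph}DG=\{(u,0):DF(u)=R\}.$$
In every nonzero direction of this cone, $D''F\equiv R$ and $D''G\equiv\{0\}$. So (3.2) holds with $\Psi(R)=\{0\}$ and $\Psi(B)=\emptyset$ for $B\ne R$.

## 4 Conclusions and Perspectives

We have classified the formulas of type (3.2) that hold for all closed convex perturbations with at least two parameters. If all directions are admitted, taking weakly minimal points is the only operation other than the identity. For cones with a compact base, the two notions used in [10] are exact thresholds for efficient selections. Benson properness is the threshold for the first-order formula, and normal Benson properness is the threshold for the second-order composed formula.

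At a non-normal point, an equality for efficient points must therefore restrict the perturbation, or use more information than the single set $D''F(\hat u,\hat v)(x)$. Two questions remain open here. The first is whether a solution concept like that of Example 3.15 exists for three or more objectives. The second is which smaller classes of perturbations already force the conclusion of Theorem 3.7.

## References

[1] N.L.H. Anh, Second-order sensitivity analysis for parametric equilibrium problems in set-valued optimization, *RAIRO Oper. Res.* 53 (2019) 1245–1260.

[2] J.P. Aubin and H. Frankowska, *Set-Valued Analysis*, Birkhäuser, Boston, 1990.

[3] N.X.D. Bao and T.H. Cao, Second-order sensitivity of efficient solution maps in parametric vector optimization with set constraints, arXiv:2606.28965, 2026.

[4] H.P. Benson, An improved definition of proper efficiency for vector maximization with respect to cones, *J. Math. Anal. Appl.* 71 (1979) 232–241.

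[5] C. Gerth and P. Weidner, Nonconvex separation theorems and some applications in vector optimization, *J. Optim. Theory Appl.* 67 (1990) 297–320.

[6] E. Kalai, Proportional solutions to bargaining situations: interpersonal utility comparisons, *Econometrica* 45 (1977) 1623–1630.

[7] R. Kasimbeyli, A nonlinear cone separation theorem and scalarization in nonconvex vector optimization, *SIAM J. Optim.* 20 (2010) 1591–1619.

[8] A.A. Khan and G. Isac, Second-order optimality conditions in set-valued optimization by a new tangential derivative, *Acta Math. Vietnam.* 34 (2009) 81–90.

[9] H. Kuk, T. Tanino and M. Tanaka, Sensitivity analysis in parametrized convex vector optimization, *J. Math. Anal. Appl.* 202 (1996) 511–522.

[10] H. Liang, Z. Wan and Q. He, Sensitivity for second-order composed contingent derivatives under Benson proper efficiency, *Pac. J. Optim.* 14 (2018) 463–477.

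[11] R.H. Martin, Jr., Differential equations on closed subsets of a Banach space, *Trans. Amer. Math. Soc.* 179 (1973) 399–414.

[12] B. O'Neill, D. Samet, Z. Wiener and E. Winter, Bargaining with an agenda, *Games Econom. Behav.* 48 (2004) 139–153.

[13] Z.H. Peng, Z.P. Wan and W.Z. Xiong, Sensitivity analysis in set-valued optimization under strictly minimal efficiency, *Evol. Equ. Control Theory* 6 (2017) 427–436.

[14] T.H. Pham and T.S. Nguyen, On second-order radial-asymptotic proto-differentiability of the Borwein perturbation maps, *RAIRO Oper. Res.* 56 (2022) 1373–1395.

[15] D.S. Shi, Sensitivity analysis in convex vector optimization, *J. Optim. Theory Appl.* 77 (1993) 145–159.

[16] T. Tanino, Sensitivity analysis in multiobjective optimization, *J. Optim. Theory Appl.* 56 (1988) 479–499.

[17] T. Tanino, Stability and sensitivity analysis in convex vector optimization, *SIAM J. Control Optim.* 26 (1988) 521–536.

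[18] Q.L. Wang and S.J. Li, Sensitivity and stability for the second-order contingent derivative of the proper perturbation map in vector optimization, *Optim. Lett.* 6 (2012) 731–748.

[19] Y.H. Xu and Z.H. Peng, Higher-order sensitivity analysis in set-valued optimization under Henig efficiency, *J. Ind. Manag. Optim.* 13 (2017) 313–327.

[20] S.K. Zhu, S.J. Li and K.L. Teo, Second-order Karush-Kuhn-Tucker optimality conditions for set-valued optimization, *J. Global Optim.* 58 (2014) 673–679.
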